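# Learning by Belief Revision Can Require Non-Measurable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning and lexicographic revision are universal learning methods when there are countably many atomic propositions. We show that this cannot be extended to real-valued observations if priors have to be measurable. We consider Borel families of countable worlds, presented by sound and complete streams of positive data. Every such family that is identifiable in the limit has a Borel learner. Yet Borel rankings with rational values, Borel total priors, Borel partial priors, order-insensitive Borel learners and arbitrary Borel learners have strictly increasing power. Each gap is witnessed by a family on which the weaker methods fail in almost every world. We also characterize the identifiable Borel families for which a rational-valued Borel ranking suffices.

---

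An agent who learns by belief revision ranks the possible worlds before any evidence arrives, and afterwards believes the best world that fits the evidence. Gierasimczuk (2010, Theorems 4.5.14 and 4.5.15) showed that this costs nothing. With a suitable prior, conditioning and lexicographic revision identify every epistemic state that can be identified at all. The prior is constructed from an enumeration of the worlds, which exists when the vocabulary is countable. Later developments keep this assumption (Baltag, Gierasimczuk, & Smets, 2016, 2019; Baccini, Christoff, Gierasimczuk, & Verbrugge, 2025).

In this paper the data may be real numbers. Each world is still countable, so that a stream can list it, but there may be continuum many worlds. For example, a point moves around a circle by a known irrational angle at each step. We are shown its positions in arbitrary order, and we want to know where it started. The obvious learner names the earliest position seen so far. We will show that conditioning with any Lebesgue measurable total prior fails for almost every starting point.

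We first prove that learning itself never needs non-measurable objects in this setting: every identifiable Borel state has a Borel learner. We then determine when such a state can be learned from a Borel ranking with rational values. This covers function learning, the paradigm in which Kelly (1998) evaluates revision policies, and learning with a bound on mind changes. Finally, we give four lower bounds. One of them applies to every weakly conservative method whose first revision follows a measurable total prior. Another gives a state that conditioning can identify if and only if there is a Vitali set.

**Related Work** Over countable vocabularies, a learner can be made insensitive to the order of the data (Fulk, 1990). For prediction with finitely many mistakes on arbitrary domains, Lu (2026) replaces any learner by one governed by a fixed order on unordered samples. He notes that his characterization implies the axiom of choice, because it demands well-orders. Our lower bounds make no well-foundedness demand. Borel restrictions have also been studied for learning equivalence relations (Rossegger, Slaman, & Steifer, 2024) and for annotating languages over a countable alphabet (Charikar, Kleinberg, & Pabbaraju, 2026). These works do not concern plausibility priors. Ideas from descriptive set theory are credited where they are used.

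## 1 Borel Epistemic States

We work in ZFC, except in Theorem 4.7 and Corollary 4.8. The set $\mathrm{PROP}$ of atoms is a Polish space, such as $\mathbb R$.

**Definition 1.1.** A *world* is a nonempty countable subset of $\mathrm{PROP}$, and an *epistemic state* $S$ is a set of worlds. A *data sequence* (*data stream*) is a finite (infinite) sequence of finite sets of atoms. We write $\mathrm{set}(\sigma)$ for the union of its entries and $*$ for concatenation. A sequence $\sigma$ is *sound* for $s$ if $\mathrm{set}(\sigma)\subseteq s$. A stream $\varepsilon$ is a *stream for* $s$ if $\mathrm{set}(\varepsilon)=s$. We put
$$[D]=\{s\in S\mid D\subseteq s\},\qquad [\sigma]=[\mathrm{set}(\sigma)].$$

**Definition 1.2.** A *learning method* $L$ assigns a conjecture $L(\sigma)\subseteq S$ to each data sequence. It *identifies* $s$ if its conjectures stabilize on $\{s\}$ along every stream for $s$. It identifies $S$ if it identifies every $s\in S$, and $S$ is then *identifiable*. The method is *order-insensitive* if permuting the entries of $\sigma$ never changes $L(\sigma)$.

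A *tell-tale* for $s$ is a finite $D\subseteq s$ such that no $t\in S$ satisfies $D\subseteq t\subsetneq s$. A *locking sequence* for $L$ and $s$ is a sequence $\sigma$, sound for $s$, such that $L(\sigma*\tau)=\{s\}$ for all $\tau$ sound for $s$. The following classical fact needs only the countability of each world.

**Lemma 1.3** (Blum & Blum, 1975; Angluin, 1980). *If $L$ identifies $s$, there is a locking sequence $\sigma$ for $L$ and $s$. If $L$ identifies $S$, then $\mathrm{set}(\sigma)$ is a tell-tale for $s$.*

*Proof.* Enumerate $s$ and the sequences sound for it, and suppose that none of these is locking. Alternately append the next atom of $s$ and the first sound continuation that produces a conjecture other than $\{s\}$. This gives a stream for $s$ on which $L$ fails. For the second claim, if $\mathrm{set}(\sigma)\subseteq t\subsetneq s$, then $L$ fails on any stream for $t$ that begins with $\sigma$. □

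A *prior* is a preorder $\le$ on $S$, with strict part $<$. Lower worlds are more plausible. We say explicitly when a prior is total. As in Gierasimczuk (2010, Definition 4.4.1), $\min_\le X$ is the possibly empty set of *least* elements of $X$.

*Conditioning* deletes the worlds that contradict the data, so it conjectures $\min_\le[\sigma]$. *Lexicographic revision* by $\rho$ moves $[\rho]$ strictly below its complement and keeps the order within both parts. By induction, after $\sigma$ the worlds in $[\sigma]$ lie strictly below all others, in their prior order. The two methods therefore make the same conjectures on sound data, and **every result below about conditioning also holds for lexicographic revision**.

**Lemma 1.4.** *Conditioning with $\le$ identifies $s$ if and only if there is a finite $D\subseteq s$ such that $s<t$ for all $t\in[D]\setminus\{s\}$. If there is no such $D$, it never conjectures $\{s\}$.*

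*Proof.* The condition on $D$ says exactly that $\min_\le[D]=\{s\}$. It is preserved when $D$ grows inside $s$. □

We now say what it means for states, priors and learners to be Borel.

**Definition 1.5.** A *Borel state* is given by a standard Borel space $W$ and Borel maps $a_0,a_1,\ldots:W\to\mathrm{PROP}$ such that the worlds
$$s_x=\{a_n(x)\mid n\in\mathbb N\}\qquad(x\in W)$$
are pairwise distinct. We identify $x$ with $s_x$ and write $D_n(x)=\{a_i(x)\mid i<n\}$.

A prior is *Borel* if it is a Borel subset of $W^2$. A *Borel ranking* is a Borel map $\kappa:W\to\mathbb Q$, regarded as a total prior. A *Borel learner* is a Borel map from data sequences to $W\cup\{?\}$. The output $x$ stands for the conjecture $\{s_x\}$, and $?$ stands for $S$.

The relations $D\subseteq s_x$ and $s_x\subseteq s_y$ are Borel, since they involve only quantifiers over $\mathbb N$.

**Definition 1.6.** Let $\mathsf{Rank}$, $\mathsf{Tot}$ and $\mathsf{Par}$ be the classes of Borel states that conditioning identifies with, respectively, a Borel ranking, a Borel total prior and a Borel prior. Let $\mathsf{Ins}$, $\mathsf{Bor}$ and $\mathsf{Id}$ be the classes of Borel states identified by, respectively, an order-insensitive Borel learner, a Borel learner and an arbitrary learning method.

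All six classes contain the same countable states. Our main result is that only one of these coincidences survives in general.

**Theorem 1.7.**
$$\mathsf{Rank}\subsetneq\mathsf{Tot}\subsetneq\mathsf{Par}\subsetneq\mathsf{Ins}\subsetneq\mathsf{Bor}=\mathsf{Id}.$$
*Each strict inclusion is witnessed by the translates of one countable subset of the line, the circle or the plane. On that state, every method of the weaker kind identifies only a Lebesgue null set of worlds.*

## 2 Borel Learning Methods

We use three standard facts about standard Borel spaces (Kechris, 1995, 15.2, 28.5 and 31.1).

- **(F1)** An injective Borel map has a Borel image and a Borel inverse.
- **(F2)** Countably many analytic sets with empty intersection have Borel supersets with empty intersection. Consequently, if an analytic set is covered by coanalytic sets $C_n$, then it is covered by Borel sets $B_n\subseteq C_n$.
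- **(F3)** The ranks in a well-founded analytic relation are bounded by a countable ordinal.

The difficulty is to give each world, in a Borel way, a finite name made of its own atoms. Locking sequences are such names, but they come from a learner that may be non-measurable. We will obtain names from the following lemma instead. It is in the spirit of Stone's (1963) theorem on $\sigma$-discrete metric spaces and of the dichotomy of Kechris, Solecki, & Todorcevic (1999). Bousquet et al. (2021) also use (F3) to construct measurable learners.

Let $G_0\supseteq G_1\supseteq\cdots$ be irreflexive Borel relations on $W$. Call $B\subseteq W$ *separated* if $B^2\cap G_n=\emptyset$ for some $n$. Call a nonempty $Q\subseteq W$ *crowded* if for all $x\in Q$ and all $n$ there is $y\in Q$ with $xG_ny$.

**Lemma 2.1.** *If no countable set is crowded, then $W$ is a countable union of separated Borel sets.*

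*Proof.* For $A\subseteq W$ put
$$A'=\{x\in A\mid \forall n\,\exists y\in A\ \ xG_ny\}.$$
Define $A^\alpha$ for countable ordinals $\alpha$ by iterating this operation, taking intersections at limits. The operation is monotone, and $A^\alpha$ is analytic whenever $A$ is.

*Step 1: $W^\alpha=\emptyset$ for some countable $\alpha$.* Consider pairs $(F,n)$ with $F\subseteq W$ finite and nonempty. Put $(F_1,n+1)\prec(F,n)$ if $F\subseteq F_1$ and each $x\in F$ has some $y\in F_1$ with $xG_ny$. This relation is Borel. It is well-founded, because the union of the sets along an infinite descending sequence would be countable and crowded.

We claim that $F\subseteq W^\alpha$ implies that $(F,n)$ has rank at least $\alpha$, for every $n$. The zero and limit cases are immediate. If $F\subseteq W^{\alpha+1}$, adding witnesses from $W^\alpha$ gives $F_1\subseteq W^\alpha$ with $(F_1,n+1)\prec(F,n)$. This proves the claim, and Step 1 follows from (F3).

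*Step 2: every separated analytic set $A$ lies in a separated Borel set.* Suppose $A^2\cap G_n=\emptyset$. Then $A$ lies in the coanalytic set $\{x\mid\neg\exists y\in A\ xG_ny\}$. By (F2) there is a Borel $B_1\supseteq A$ with $(B_1\times A)\cap G_n=\emptyset$. In the same way there is a Borel $B_2\supseteq A$ with $(B_1\times B_2)\cap G_n=\emptyset$. Take $B_1\cap B_2$.

*Step 3.* Call a set *small* if countably many separated Borel sets cover it. We show by induction on $\alpha$ that every analytic $A$ with $A^\alpha=\emptyset$ is small. The case $\alpha=0$ is trivial.

Let $\alpha=\beta+1$ and $Z=A^\beta$. Since $Z'=\emptyset$, the coanalytic sets $C_n=\{x\mid\neg\exists y\in Z\ xG_ny\}$ cover $Z$. Take Borel sets $B_n\subseteq C_n$ that cover $Z$. Each $Z\cap B_n$ is analytic and separated, so by Step 2 the set $Z$ lies in a small Borel set $B$. Now $(A\setminus B)^\beta\subseteq Z\setminus B=\emptyset$. Hence $A\setminus B$ is small, and so is $A$.

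Let $\alpha$ be a limit. By (F2) there are Borel sets $B_\beta\supseteq A^\beta$, for $\beta<\alpha$, with empty intersection. The sets $A\setminus B_\beta$ cover $A$. Each is small, because $(A\setminus B_\beta)^\beta=\emptyset$.

By Step 1, $W$ is small. □

For $X\subseteq\mathrm{PROP}$ let $S_X=\{s\in S\mid s\subseteq X\}$.

**Theorem 2.2.** *For a Borel state $S$ the following are equivalent.*

1. *A Borel learner identifies $S$.*
2. *$S$ is identifiable.*
3. *$S_X$ is identifiable for every countable $X$.*
4. *Every world has a tell-tale, and $S_X$ is countable for every countable $X$.*

*Proof.* The implications from 1 to 2 and from 2 to 3 are immediate.

Assume 3. Distinct worlds of $S_X$ have distinct locking sequences over $X$, so $S_X$ is countable. Taking $X=s$ in Lemma 1.3 gives a tell-tale for $s$. This proves 4.

Assume 4. Choose a complete separable metric $d$ on $W$ that generates its Borel sets and makes all the $a_n$ continuous (Kechris, 1995, 13.11). Put
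$$xG_ny\quad\text{iff}\quad x\ne y,\ \ d(x,y)<2^{-n},\ \text{ and } a_i(x)=a_i(y)\text{ for all }i<n.$$

*No countable set is crowded.* For $x\ne y$ let $e(x,y)=\max(d(x,y),2^{-m})$, where $m$ is least with $a_m(x)\ne a_m(y)$. The metric $e$ is complete. Indeed, an $e$-Cauchy sequence has a $d$-limit $x$. Each $a_i$ is eventually constant along the sequence, and by continuity its final value is $a_i(x)$.

Suppose that $Q$ is countable and crowded. Its $e$-closure is a nonempty complete metric space without isolated points, so it is uncountable. For $x$ in this closure and any $i$, some $y\in Q$ has $a_i(y)=a_i(x)$. Thus uncountably many worlds lie inside the countable set $\bigcup_{y\in Q}s_y$, contrary to 4.

*The names.* By Lemma 2.1 we can partition $W$ into Borel sets $B_k$ with $B_k^2\cap G_{n_k}=\emptyset$. After subdividing, we may assume that $B_k$ has $d$-diameter less than $2^{-n_k}$. Then the first $n_k$ atoms $a_i(x)$ determine $x$ within $B_k$.

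The sets $\{x\mid D_n(x)\text{ is a tell-tale for }s_x\}$ are coanalytic, increase with $n$, and cover $W$. By (F2) we may subdivide again and increase the $n_k$, so that $D_{n_k}(x)$ is a tell-tale for all $x\in B_k$. The map
$$\nu(x)=(k,a_0(x),\ldots,a_{n_k-1}(x))\qquad(x\in B_k)$$
is Borel and injective.

*The learner.* List the atoms observed in $\sigma$ as $r_0,r_1,\ldots$, in order of first appearance. Break ties by a fixed Borel linear order on $\mathrm{PROP}$. Fix an enumeration of all tuples $(k,j_1,\ldots,j_m)$ of natural numbers. A tuple *names* $x$ if the atoms $r_{j_1},\ldots,r_{j_m}$ have appeared and $(k,r_{j_1},\ldots,r_{j_m})=\nu(x)$. It is *active* if, in addition, $\sigma$ is sound for $s_x$. The learner outputs the world named by the first active tuple, or $?$ if there is none. It is Borel by (F1).

Consider a stream for $s$. Some tuple eventually names $s$, and it stays active from then on. Suppose an earlier tuple comes to name $t\ne s$. Then $s$ contains a tell-tale for $t$, so $s\not\subseteq t$, and that tuple is eventually inactive forever. There are finitely many earlier tuples, so the learner converges to $s$. □

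The Borel assumption is needed for 4 to imply 2. For each limit ordinal $\delta<\omega_1$, take as a world a cofinal subset of $\delta$ of order type $\omega$. Condition 4 holds. If the state were identifiable, Fodor's lemma would give two worlds with the same locking sequence.

**Proposition 2.3.** $\mathsf{Par}\subseteq\mathsf{Ins}$.

*Proof.* Let conditioning identify $S$ with a Borel prior. The sets $\{x\mid\min_\le[D_n(x)]=\{s_x\}\}$ are coanalytic and cover $W$. So (F2) gives a Borel choice of finite sets $E_x\subseteq s_x$ with $\min_\le[E_x]=\{s_x\}$. For each $\sigma$, at most one $x$ satisfies $E_x\subseteq\mathrm{set}(\sigma)\subseteq s_x$. Output this $x$ if it exists, and $?$ otherwise. This learner is order-insensitive and identifies $S$. It is Borel by (F1), since $x\mapsto E_x$ is injective and $\mathrm{set}(\sigma)$ has finitely many subsets. □

**Summary** We have established $\mathsf{Bor}=\mathsf{Id}$ and all the inclusions in Theorem 1.7. For a Borel state, identifiability is decided by the restrictions to countable vocabularies.

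## 3 Learning with Borel Rankings

Call a set of worlds *discrete* if each member has a finite subset contained in no other member. This is the criterion for finite identifiability, that is, for learning with certainty (Mukouchi, 1992).

**Theorem 3.1.** *An identifiable Borel state is in $\mathsf{Rank}$ if and only if it is a countable union of discrete Borel sets.*

We will rank worlds lexicographically by their membership in certain open sets. A similar ordering occurs in Baltag et al. (2016, Proposition 4).

*Proof.* By Lemma 1.4, each level set of a successful ranking is discrete. This gives one direction.

For the other, let $B$ be a discrete Borel set. For each $x\in B$ and all large $n$, the set $D_n(x)$ is a tell-tale for $s_x$ in $S$ and is contained in no other world of $B$. This condition on $x$ is coanalytic. By (F2) we can therefore partition $W$ into Borel sets $B_k$ and find numbers $n_k$ with the following property. For $x\in B_k$, the set $E_x=D_{n_k}(x)$ is a tell-tale for $s_x$ and is contained in no other world of $B_k$.

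Define
$$U_k=\{y\mid\exists x\in B_k\ \ E_x\subseteq s_y\},\qquad V_k=\{y\mid\exists x\in B_k\ \ E_x\subseteq s_y\not\subseteq s_x\}.$$
The map $x\mapsto E_x$ is injective on $B_k$. By (F1), the quantifier over $x$ can be replaced by one over the countably many finite subsets of $s_y$. Hence both sets are Borel.

Both are also *open*: each of their worlds has a finite subset $D$ such that $[D]$ lies in the set. The two properties of $E_x$ give $B_k=U_k\setminus V_k$.

Put $O_{2k}=U_k$ and $O_{2k+1}=V_k$, and define the Borel ranking
$$\kappa(x)=\sum_{i\le 2k+1,\ x\in O_i}2^{-i}\qquad(x\in B_k).$$
Let $x\in B_k$. Choose a finite $D$ with $E_x\subseteq D\subseteq s_x$ such that $[D]\subseteq O_i$ whenever $i\le2k+1$ and $x\in O_i$. Take $y\in[D]\setminus\{x\}$, say $y\in B_l$. There are two cases.

1. If $l\ge k$, then $V_k$ distinguishes $y$ from $x$, because $E_x$ is a tell-tale.
2. If $l<k$, then $U_l$ or $V_l$ distinguishes them, because $y\in B_l$ and $x\notin B_l$.

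So the first $O_i$ that distinguishes them has $i\le2\min(k,l)+1$. By the choice of $D$, it contains $y$ and not $x$. Hence $\kappa(x)<\kappa(y)$, and Lemma 1.4 applies. □

A learning method has *bounded mind changes* if, on sound data, it can be equipped with an ordinal counter that never increases and that decreases between any two different singleton conjectures. Finite bounds are a special case.

**Corollary 3.2.** *An identifiable Borel state $S$ is in $\mathsf{Rank}$ in each of the following cases.*

1. *$S$ is countable.*
2. *The worlds are graphs of functions from $\mathbb N$ to $\mathbb R$.*
3. *Some method, Borel or not, identifies $S$ with bounded mind changes.*

*Proof.* 1. Singletons are discrete. This case is the original universality theorem.

2. Let $a_n(x)$ be the element of $s_x$ with first coordinate $n$. Then $D_n(x)\subseteq s_y$ implies $a_i(x)=a_i(y)$ for all $i<n$. So the sets $B_k$ in the proof of Theorem 2.2 are discrete.

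3. Put $xG_ny$ iff $x\ne y$ and $D_n(x)\subseteq s_y$. Separated sets are discrete, so by Lemma 2.1 it suffices to exclude a crowded set $Q$. We use the familiar link between accumulation points and mind changes (Luo & Schulte, 2006). A sequence sound for $x\in Q$ can be extended within $s_x$ until the method conjectures $\{s_x\}$. The result is also sound for some other $y\in Q$. Repeating this makes the counter decrease infinitely often, which is impossible. □

**Summary** Among Borel states, universality with Borel priors holds for function learning and for learning with bounded mind changes. Counterexamples must be sought outside both cases.

## 4 The Limits of Measurable Priors

Each state in this section consists of the translates $x+A$ of a countable set $A$, and so is Borel. We use the following form of Steinhaus' theorem, which follows from the continuity of translation in $L^1$.

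- **(St)** If $K\subseteq\mathbb R^d$ is measurable and not null, then for all sufficiently small $g,g'$ there is $x$ with $x,\ x+g,\ x+g'\in K$.

### 4.1 Countably Many Degrees of Plausibility

For $x\in\mathbb R$ let $h_x=\{x+q\mid q\in\mathbb Q,\ q\ge0\}$.

**Proposition 4.1.** *The state $\{h_x\mid x\in\mathbb R\}$ is in $\mathsf{Tot}$. With any Borel ranking, conditioning identifies only a null set of its worlds.*

*Proof.* Put $h_x\le h_y$ iff $x\ge y$, and apply Lemma 1.4 with $D=\{x\}$.

A Borel ranking $\kappa$ identifies $h_x$ exactly when $\kappa(x)<\kappa(x-q)$ for all rational $q>0$. So the identified points of any one rank form a Borel set, and no two of them have a rational difference. This set is null by (St), and there are countably many ranks. □

### 4.2 Total Priors

Let $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure $\lambda$, and fix an irrational $\alpha$. The *orbit state* consists of the worlds
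$$o_x=\{x+n\alpha\mid n\ge0\}\qquad(x\in\mathbb T).$$
It is built from descending chains like the one that rules out well-founded priors in Gierasimczuk (2010, Proposition 4.5.17).

The orbit state is in $\mathsf{Par}$, with inclusion as the prior. Once some atom has been observed, conditioning with this prior conjectures the orbit of the earliest observed point. This learner needs no memory beyond its last conjecture.

The obstacle is totality. Borel partial orders need not have Borel linear extensions, and Kanovei (1998) characterizes when they do. The next lemma is an almost-everywhere form of this known phenomenon, with ties allowed.

**Lemma 4.2.** *Let $\le$ be a total preorder on $\mathbb T$ that is Lebesgue measurable as a subset of $\mathbb T^2$. For almost every $x$ there is $n\ge1$ with $x-n\alpha\le x$.*

*Proof.* The rotation preserves measure and is ergodic. Hence:

$(\ast)$ If $\lambda(P)>0$, then almost every $x$ has $x-n\alpha\in P$ for some $n\ge1$.

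Put $A_x=\{y\mid y\le x\}$. By Fubini's theorem, $g(x)=\lambda(A_x)$ is defined and measurable on a conull set. By totality the sets $A_x$ are nested, and $g(y)<g(x)$ implies $y\le x$. Let $c$ be the essential infimum of $g$. For each rational $r>c$, apply $(\ast)$ to $\{y\mid g(y)<r\}$. This proves the claim for almost every $x$ with $g(x)>c$.

It remains to treat $Z=\{x\mid g(x)=c\}$, and we may assume $\lambda(Z)>0$. The sets $A_x$ with $x\in Z$ are nested and have equal measure. So they all agree, up to null sets, with a single set $A$. By Fubini, both $\le$ and its converse are null in $(Z\setminus A)^2$. They cover this square, so $Z\setminus A$ is null.

Thus $y\le x$ for almost all $(y,x)\in Z^2$. By Fubini again, there is $z\in Z$ such that $z\le x$ for almost every $x\in Z$. We have $\lambda(A_z)\ge\lambda(Z)>0$. By $(\ast)$, almost every $x\in Z$ has some $n\ge1$ with $x-n\alpha\le z\le x$. □

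Say that $L$ *starts from* $\le$ if its conjecture after a single sound datum $\rho$ is $\min_\le[\rho]$. This is the usual semantics of AGM revision (Grove, 1988), imposed only on the first step.

Following Gierasimczuk (2010, Definition 4.3.4), $L$ is *weakly conservative* if $L(\sigma*\rho)=L(\sigma)$ whenever every world in $L(\sigma)$ contains $\rho$. This includes the case of an empty conjecture.

**Theorem 4.3.** *Let $\le$ be a Lebesgue measurable total prior on the orbit state. For almost every $x$:*

1. *conditioning with $\le$ fails on every stream for $o_x$;*
2. *every weakly conservative method that starts from $\le$ fails on every stream for $o_x$ that begins with $\{x\}$.*

*Proof.* By Lemma 4.2, for almost every $x$ there is a world $t\supsetneq o_x$ with $t\le o_x$. It belongs to $[D]$ for every finite $D\subseteq o_x$. So 1 follows from Lemma 1.4.

In 2, the first conjecture is $\min_\le[\{x\}]$, which for the same reason is not $\{o_x\}$. Every world that contains $x$ contains all of $o_x$. By weak conservatism, the conjecture never changes. □

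The method in part 2 need not itself be measurable, and it may use the entire history.

### 4.3 Partial Priors

Giving up totality rescues the orbit state. We now show that transitivity is also restrictive. Let
$$A=\{0\}\cup\{z\in\mathbb Q[i]\mid \operatorname{Re}z^3>0\},\qquad u_x=x+A\quad(x\in\mathbb C).$$
A world consists of a centre and a dense subset of three open sectors around it. Note that $A\cap(-A)=\{0\}$.

**Proposition 4.4.** *The state $\{u_x\mid x\in\mathbb C\}$ is in $\mathsf{Ins}$. With any Borel prior, total or not, conditioning identifies only a null set of its worlds.*

*Proof.* If $c\in u_{c'}$ and $c'\in u_c$, then $c=c'$. So the worlds are distinct, and at most one $c$ satisfies $c\in\mathrm{set}(\sigma)\subseteq u_c$. Let the learner output this $c$ if it exists, and $?$ otherwise. It is Borel and order-insensitive, and it is correct as soon as the true centre appears.

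Now fix a Borel prior. For finite $E$ with $0\in E\subseteq A$, put
$$K_E=\{x\mid u_x<u_y\text{ for all }y\ne x\text{ with }x+E\subseteq u_y\}.$$
Only $y\in x-A$ are relevant, so $K_E$ is Borel. By Lemma 1.4, these countably many sets cover the identified worlds. Suppose that one of them, $K_E$, is not null.

For rational $\delta>0$ let
$$g_1=2\delta,\qquad g_2=(-1+2i)\delta,\qquad g_3=(-1-2i)\delta.$$
Their sum is $0$. They lie in $A$, since $(-1\pm2i)^3=11\mp2i$. The sectors are open, so for small $\delta$ we have $E+g_j\subseteq A$ for each $j$. This means that $x+E\subseteq u_{x-g_j}$. Hence $u_x<u_{x-g_j}$ for all $x\in K_E$.

By (St), for small $\delta$ there is $x$ such that $x$, $x-g_1$ and $x-g_1-g_2$ all lie in $K_E$. Then
$$u_x<u_{x-g_1}<u_{x-g_1-g_2}<u_x,$$
a contradiction. □

### 4.4 The Order of the Data

The *punctured state* consists of the worlds
$$t_x=(x+\mathbb Q)\setminus\{x\}\qquad(x\in\mathbb R).$$
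The learner must find the one missing point of a coset. Fix an enumeration $q_0,q_1,\ldots$ of $\mathbb Q$ without repetitions.

**Proposition 4.5.** *The punctured state is in $\mathsf{Bor}$.*

*Proof.* Output $?$ until some datum is nonempty, and let $r$ be the least real in the first such datum. Then output $r+q_k$, where $k$ is least such that $r+q_k$ has not been observed. On a stream for $t_x$ we have $x=r+q_m$ for some $m$. The points $r+q_j$ with $j<m$ all appear eventually, and $x$ never does. □

This learner takes its origin from the first observation. A learner that ignores the order of the data has no such resource.

**Theorem 4.6.** *An order-insensitive Borel learner identifies only a null set of worlds of the punctured state.*

*Proof.* Let $L$ be order-insensitive. A *pattern* is a data sequence over $\mathbb Q\setminus\{0\}$. The sequences sound for $t_x$ are exactly the translates $x+\pi$ of patterns. Put
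$$K_\pi=\{x\mid x+\pi\text{ is a locking sequence for }L\text{ and }t_x\}.$$
By Lemma 1.3, these countably many sets cover the identified worlds. We claim:

$(\dagger)$ If $x,y\in K_\pi$ and $x-y\in\mathbb Q\setminus\{0\}$, then $x-y$ or $y-x$ lies in $\mathrm{set}(\pi)$.

Otherwise $\sigma=x+\pi$ and $\tau=y+\pi$ are each sound for both $t_x$ and $t_y$. Then $L(\sigma*\tau)=\{t_x\}$ and $L(\tau*\sigma)=\{t_y\}$, which contradicts order-insensitivity.

If $L$ is Borel, so is $K_\pi$, since the locking condition quantifies over countably many patterns. By $(\dagger)$, only finitely many rationals are differences of points of $K_\pi$. So $K_\pi$ is null by (St). □

*Proof of Theorem 1.7.* The inclusions and the equality follow from the definitions, Theorem 2.2 and Proposition 2.3. Sections 4.1–4.4 give the four separations, in order. □

In these four examples, successful priors do exist. Each state splits into countable identifiable substates with disjoint vocabularies, one for each coset or full orbit. Using the axiom of choice, pick a successful ranking for each substate by Corollary 3.2. Together they form a successful ranking, because a single atom determines the substate.

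For the punctured state we can say exactly how much choice this takes. A *Vitali set* is a set of reals that meets every coset of $\mathbb Q$ exactly once.

**Theorem 4.7** (ZF). *The following are equivalent.*

1. *Conditioning identifies the punctured state with some total prior.*
2. *Some order-insensitive method identifies the punctured state.*
3. *There is a Vitali set.*

*Proof.* Conditioning is order-insensitive, so 1 implies 2.

Assume 2. The proofs of Lemma 1.3 and of $(\dagger)$ use neither choice nor measurability. So the sets $K_\pi$ cover $\mathbb R$, and each meets every coset in a finite set. Fix an enumeration of the patterns. For each coset, take the first $\pi$ such that $K_\pi$ meets it, and select the least point of the intersection. The selected points form a Vitali set.

Assume that $V$ is a Vitali set. Give $t_{v+q_k}$ the rank $k$, for $v\in V$. The set
$$D=\{v+q_j\mid j<k\}\cup\{v+q_{k+1}\}$$
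lies in this world, and every other world containing $D$ has rank greater than $k$. Lemma 1.4 gives 1. □

**Corollary 4.8.** *If ZF is consistent, then ZF with dependent choice does not prove that conditioning, or lexicographic revision, is universal for Borel states over $\mathbb R$. This holds even when arbitrary priors are allowed.*

*Proof.* By Shelah (1984), if ZF is consistent, then so is ZF with dependent choice and the statement that all sets of reals have the Baire property. In that theory there is no Vitali set. So no order-insensitive method identifies the punctured state, although the learner of Proposition 4.5 does. □

**Summary** Four requirements that are harmless for countable states each restrict Borel learners: using countably many degrees of plausibility, comparing all worlds, following a transitive prior, and ignoring the order of the data.

## 5 Conclusions and Perspectives

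We have examined the universality of belief revision for Borel states with countable worlds and positive data. Whatever can be learned in this setting can be learned by a Borel method. Borel rankings suffice exactly for the identifiable states that split into countably many finitely identifiable Borel parts. Outside that class, even a very simple learner may have no counterpart with a measurable prior. In the punctured state the reason is concrete: a learner can let its first observation select an origin, while a prior has to select one for every coset in advance.

We have characterized $\mathsf{Rank}$ and $\mathsf{Bor}$, but not the three classes between them. It remains open whether $\mathsf{Tot}$, $\mathsf{Par}$ and $\mathsf{Ins}$ have tell-tale characterizations, and whether a short list of states like those of Section 4 accounts for every failure.
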